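# How Far Can Tuning Take Gradient Methods under Covariate Shift? A View from Spectral Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

A gradient method trained on source data can respond to a target distribution only through scalar hyperparameters. We ask whether such scalars, in unlimited number and chosen with full knowledge of the target, can reproduce the minimax preconditioner. We answer this for Gaussian linear regression with source eigenvalues $i^{-a}$, $a>1$, and target covariances that commute with the source covariance. For $a>2$, a signed combination of gradient descent iterates is minimax up to a constant for every such target. For $1<a<2$, every rotation-equivariant algorithm loses a factor of order $n^{(2-a)/(2a+2)}$ on some target, and gradient descent matches this factor up to logarithms. The transition comes from a resolution limit: the $j$-th source eigendirection can be learned only together with about $j^2/n$ of its neighbors. In comparison, one-pass SGD with nonnegative step sizes and momentum loses the larger factor $n^{1/(2a+1)}$ for every $a$.

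## 1 Introduction

In linear regression under covariate shift, the minimax risk is attained up to constants by multiplying an unbiased source estimate by a target-dependent matrix, the preconditioner (Lei et al., 2021; Pathak et al., 2024). When the source covariance $S$ and the target covariance $T$ commute, this matrix is simple. It keeps the eigendirections that $T$ weights heavily and discards the others.

Anonymous (n.d.) analyzes accelerated SGD (ASGD) in these terms. ASGD acts like the preconditioner that keeps the first $k^*$ source eigendirections, with $k^*$ set by the step size and momentum. That paper gives sufficient conditions for such an initial segment to be optimal. A target may, however, care about scattered eigendirections. Richer scalar hyperparameters produce richer spectral filters, so one may hope to select these directions too. This suggests the question we study:

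> *Can tuning scalar hyperparameters make a gradient method minimax for every commuting target?*

We measure failure by the *price of tuning*, the worst ratio over targets between the best tuned risk and the minimax risk. Our analysis has two parts.

(1) In Section 4 we build a band-pass filter from gradient descent iterates and bound its price.

(2) In Section 5 we show that no rotation-equivariant algorithm improves on this price by more than a logarithmic factor. The lower bound allows nonlinear updates, data-dependent step sizes, unlimited computation, and exact knowledge of both spectra.

For source eigenvalues $i^{-a}$, the results are as follows, up to logarithms. A target has *depth* at most $k$ if, roughly, the minimax preconditioner needs only directions among the first $k$.

| Algorithms | Optimal for all targets up to depth | Price, commuting targets | Price, all targets |
|---|---|---|---|
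| One-pass, nonnegative weights (SGD, ASGD) | $n^{1/(a+1)}$ | $n^{1/(2a+1)}$ | $n^{1/(2a+1)}$ |
| All gradient methods, or all equivariant algorithms | $\sqrt n$ if $a<2$; any if $a\ge2$ | $n^{(2-a)_+/(2a+2)}$ | $n^{1/(2a+1)}$ |

The main contribution is the treatment of commuting targets in the last row. The remaining entries are comparisons, given in Section 5.1.

## 2 Related Work

**Optimality in Covariate Shift.** Our benchmark is the minimax theory of Lei et al. (2021), Pathak et al. (2024) and Liu et al. (2025), recently developed for data mixtures by Wu et al. (2026). Its optimal estimators multiply by a matrix built from $T$. Tuned ridge regression is optimal for certain target classes (Ma et al., 2023), as is tuned ASGD (Anonymous, n.d.), while Lei et al. (2021) exhibit a polynomial gap for tuned ridge. These results concern particular families of filters. To our knowledge, the best performance over all scalar tunings has not been determined. Our hard targets combine a diffuse loss with a localized one, as in the risk trade-offs of Cai et al. (2007). There a single estimator must serve both losses, whereas here the algorithm is retuned for each target.

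**Rotation-Equivariant Learning.** Proving lower bounds by randomly rotating the problem goes back at least to Ng (2004); see also Li et al. (2021). The usual argument uses rotations that preserve the input distribution. Our source has a simple spectrum, so its only symmetries are sign changes, and these leave every commuting target fixed. We use rotations that change the source distribution and control what the sample reveals about them.

**Empirical Eigenvectors.** The quantity $j^2/n$ is familiar as the squared error of the $j$-th empirical eigenvector when $j\ll\sqrt n$ (Hall and Horowitz, 2007; see Wahl, 2022, for lower bounds). We need the regime $j\gg\sqrt n$, where individual eigenvectors are lost. Ledoit and Péché (2011) describe their spreading in proportional asymptotics. Our upper bound borrows the weighted perturbation norm of Wahl (2019). Our lower bound combines the curvature criterion of Bakry and Émery (1985), used for matrix integrals by Guionnet and Novak (2015), with the information inequality of Russo and Zou (2016).

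## 3 Problem Formulation and Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_T^2=x^\top Tx$, and $\ell=\ln n$. For a symmetric matrix $A$, $\mathbf 1_I(A)$ is its spectral projection onto $I\subset\mathbb R$. Constants in $\lesssim$ and $\asymp$ depend only on $a$. All results assume that $n$ exceeds a constant depending only on $a$.

### 3.1 Linear Regression under Covariate Shift

**Assumption 1.** We observe $n$ independent pairs $(x_t,y_t)$ with
$$x_t\sim N(0,S),\qquad y_t=\langle w^*,x_t\rangle+\epsilon_t,\qquad \|w^*\|\le1,$$
where $\epsilon_t\sim N(0,1)$ is independent of $x_t$, $S=\operatorname{diag}\{\lambda_i\}_{i=1}^d$, $\lambda_i=i^{-a}$ and $a>1$.

This is the source spectrum and constraint of Example 1 in Anonymous (n.d.). Let $X$ be the design matrix and $\hat S=X^\top X/n$. For a nonzero target covariance $T\succeq0$, define
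$$\mathcal R_T(\hat w)=\sup_{\|w^*\|\le1}\mathbb E\|\hat w-w^*\|_T^2,\qquad \mathcal R_T^*=\inf_{\hat w}\mathcal R_T(\hat w),$$
where the infimum is over all estimators. The targets commuting with $S$ are the matrices $T=\operatorname{diag}\{t_i\}$.

### 3.2 Minimax Optimality

Let $\nu_i=1/(n\lambda_i)$ be the noise level in direction $i$. For a commuting target, put
$$\Psi(T)=\min_{\tau\ge0}\Big\{\tau+\sum_{i:\,t_i>\tau}t_i\nu_i\Big\}.$$
The next lemma restates known results; Appendix A.1 recalls its derivation.

**Lemma 1.** *(a) For every $T$, if $0\preceq F\preceq(nS)^{-1}$ and $\operatorname{tr}F\le1$, then $\mathcal R_T^*\ge\operatorname{tr}(TF)/(1+\pi^2)$. (b) For commuting $T$, $\mathcal R_T^*\asymp\Psi(T)$.*

**Definition 1 (Depth).** For $1\le k\le d$, the class $\mathcal T_k$ consists of the nonzero commuting targets with $t_i\le\Psi(T)$ for all $i>k$.

In particular, $\mathcal T_d$ contains every nonzero commuting target.

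### 3.3 Algorithms and the Price of Tuning

**Definition 2 (Algorithm Classes).**

- $\mathsf{Eq}$ consists of the *equivariant* estimators: replacing every $x_t$ by $Ux_t$, with $U$ orthogonal, replaces $\hat w$ by $U\hat w$. A randomized estimator must satisfy this for each value of its independent seed.
- $\mathsf{Grad}$ consists of the finite procedures
$$u_t=-\sum_{s<t}c_{ts}g_s,\qquad g_t=(x_{i_t}^\top u_t-y_{i_t})x_{i_t},\qquad \hat w=-\sum_tc_tg_t,$$
with deterministic real coefficients and deterministic sample indices $i_t$.
- $\mathsf{Fwd}$ consists of the *forward* methods. These are the members of $\mathsf{Grad}$ that make one pass ($i_t=t$), have nonnegative coefficients, and satisfy $\sum_sc_{ts}\le\Gamma\le n^2$ for all $t$, where $\Gamma=\sum_tc_t$.

We have $\mathsf{Fwd}\subset\mathsf{Grad}\subset\mathsf{Eq}$. The class $\mathsf{Grad}$ covers arbitrary schedules, momentum, weight decay, batching, repeated passes and checkpoint averaging, started from zero. The class $\mathsf{Fwd}$ contains ASGD (Appendix C.1).

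For an algorithm class $\mathsf A$ and a target class $\mathcal T$, define
$$\operatorname{Price}(\mathsf A,\mathcal T)=\sup_{T\in\mathcal T}\ \inf_{\hat w\in\mathsf A}\ \frac{\mathcal R_T(\hat w)}{\mathcal R_T^*}.$$

**Remark 1.** The algorithm is chosen after the target, so every hyperparameter may depend on $(S,T,n)$. Equivariance only prevents it from referring to a fixed coordinate system.

## 4 Upper Bound for Band-Pass Gradient Descent

Set $k_{\rm eq}=n^{3/(2a+2)}$, the solution of $k/\sqrt n=n/k^a$.

**Theorem 2 (Upper Bound).** *For all $1\le k\le d$,*
$$\operatorname{Price}(\mathsf{Grad},\mathcal T_k)\lesssim1+\frac{\min\{k,k_{\rm eq}\}}{\sqrt n}\,(\ln n)^{3/2}.$$
*The bound is attained by a deterministic linear combination of the iterates of full-batch gradient descent.*

**Parameter Choice.** Rescale $T$ so that $\Psi(T)=1$, and let
$$J=\min\{k,k_{\rm eq}\},\qquad \rho=2^a+\frac{J\ell^{3/2}}{\sqrt n},\qquad K=\{i:t_i>\rho\}.$$
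Around each eigenvalue with index in $K$, open a band
$$B_i=[(1-\theta_i)\lambda_i,(1+\theta_i)\lambda_i],\qquad \theta_i=\min\Big\{\frac18,\frac{\rho t_i}{i}\Big\}.$$
With $B=\bigcup_{i\in K}B_i$, the estimator is
$$\hat w_B=\phi(\hat S)\frac{X^\top y}{n},\qquad \phi(x)=\begin{cases}1/x,&x\in B,\\0,&x\notin B.\end{cases}\tag{1}$$
Combinations of gradient descent iterates approximate (1) arbitrarily well in risk.

**Remark 2 (Choice of Bandwidth).** The band $B_i$ contains $O(\rho t_i)$ empirical eigenvalues. Its variance cost is therefore $O(\rho)$ times the oracle's cost $t_i\nu_i$. The fraction of direction $i$ that leaks out of a band of $D$ eigenvalues is $\tilde O(i^2/(nD))$, which leads to a squared bias of $\tilde O(J^2/(n\rho))$. The two costs balance at $\rho\approx J/\sqrt n$. The main step in the proof is to show that the leaks of many bands do not add up.

## 5 Optimality Analysis

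**Theorem 3 (Lower Bound).** *For all $1\le k\le d$,*
$$\operatorname{Price}(\mathsf{Eq},\mathcal T_k)\gtrsim1+\frac{\min\{k,k_{\rm eq}\}}{\sqrt n}.$$

The hard target is supported on the directions $j<i\le2j$. It divides some of them into blocks of size $m\asymp j^2/n$ and gives one direction in each block an extra weight $\sqrt m$. We rotate each block at random. Given the covariates, the important direction remains as diffuse as a uniform unit vector in $\mathbb R^m$, up to constants. An equivariant algorithm must then either miss that direction or fit the noise of the whole block. Each choice costs a factor of order $\sqrt m$.

Taking $k=d$ in Theorems 2 and 3 answers our question.

**Corollary 4 (Phase Transition).** *Let $d\ge n$ and $\mathsf A\in\{\mathsf{Grad},\mathsf{Eq}\}$. If $a>2$, then $\operatorname{Price}(\mathsf A,\mathcal T_d)\asymp1$. If $1<a\le2$, then*
$$n^{\frac{2-a}{2a+2}}\lesssim\operatorname{Price}(\mathsf A,\mathcal T_d)\lesssim n^{\frac{2-a}{2a+2}}(\ln n)^{3/2}.$$

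**Remark 3 (Why $a=2$).** The labels are informative about the first $n^{1/a}$ directions, those with $\nu_i\le1$. The covariates distinguish the first $\sqrt n$ directions from their neighbors. Tuning suffices, up to logarithms, exactly when the second range covers the first.

### 5.1 Separations

Set $k_{\rm fwd}=n^{2/(2a+1)}$. The next theorem shows that step-size schedules and ordinary momentum leave a polynomial gap for every $a>1$.

**Theorem 5 (Forward Methods).** *Let $d\ge8n^2$, $1\le k\le d$ and $\rho_k=1+\min\{k,k_{\rm fwd}\}^{a+1}/n$. Then*
$$\rho_k\lesssim\operatorname{Price}(\mathsf{Fwd},\mathcal T_k)\lesssim\rho_k(\ln n)^4.$$

For example, at $a=3$ optimally tuned ASGD loses a factor $n^{1/7}$, while band-pass gradient descent loses a constant. At $a=3/2$ the two factors are $n^{1/4}$ and $n^{1/10}$, up to logarithms.

Our last result explains the focus on commuting targets. Over all targets, no equivariant algorithm has a better exponent than SGD.

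**Proposition 6 (Arbitrary Targets).** *Let $d\ge n$, and let $\mathcal T_{\rm all}$ contain all nonzero $T\succeq0$. Then*
$$n^{\frac1{2a+1}}\lesssim\operatorname{Price}(\mathsf{Eq},\mathcal T_{\rm all})\le\operatorname{Price}(\mathsf{Fwd},\mathcal T_{\rm all})\lesssim n^{\frac1{2a+1}}(\ln n)^4.$$

The upper bounds in Theorem 5 and Proposition 6 are consequences of the SGD bound of Anonymous (n.d.). Theorems 2 and 3 do not use that bound.

## 6 Conclusion

Scalar hyperparameters can imitate diagonal preconditioners down to a resolution of about $j^2/n$ eigenvalues at index $j$. This determines the price of tuning at every depth, up to logarithms, and yields a transition at $a=2$. The logarithmic gap remains open, including whether the price is bounded at $a=2$. Our optimal method also reuses samples, and we do not bound its number of iterations. We do not know whether one pass with signed coefficients attains the same price.

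## A Proofs of the Upper Bound in Section 4

### A.1 Preliminaries

*Proof of Lemma 1.* Theorem 5 of Anonymous (n.d.), a version of Theorem 2 of Pathak et al. (2024), is proved for the Gaussian model and gives
$$\mathcal R_T^*\ge\operatorname{tr}\big(T(F_0^{-1}+nS)^{-1}\big)\qquad\text{for }F_0\succ0,\ \operatorname{tr}F_0\le\pi^{-2}.$$
Take $F_0=F/\pi^2$ and use $nS\preceq F^{-1}$. This proves (a), with singular $F$ obtained as a limit.

For (b), maximize (a) over diagonal $F$. By linear programming duality, the maximum of $\operatorname{tr}(TF)$ is
$$\min_{\tau\ge0}\Big\{\tau+\sum_i(t_i-\tau)_+\nu_i\Big\}\ge\frac12\min_{\tau\ge0}\Big\{2\tau+\sum_{t_i>2\tau}t_i\nu_i\Big\}=\frac{\Psi(T)}2.$$
Conversely, $\bar w=S^{-1}X^\top y/n$ is unbiased, and
$$\operatorname{cov}\bar w=\frac{(1+\|w^*\|_S^2)S^{-1}+w^*w^{*\top}}n\preceq3(nS)^{-1}.\tag{2}$$
Keeping its coordinates with $t_i>\tau$, for the optimal $\tau$, gives risk at most $3\Psi(T)$. ∎

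We use the following inequality of Koltchinskii and Lounici (2017). If $\hat\Sigma$ is the sample covariance of $n$ independent $N(0,\Sigma)$ vectors and $u\ge1$, then with probability at least $1-e^{-u}$,
$$\|\hat\Sigma-\Sigma\|\lesssim\sqrt{\frac{\|\Sigma\|\operatorname{tr}\Sigma}n}+\frac{\operatorname{tr}\Sigma}n+\|\Sigma\|\Big(\sqrt{\frac un}+\frac un\Big).\tag{3}$$

### A.2 Resolution of the Sample Covariance

Let $E=\hat S-S$. For $\lambda,\eta>0$, define
$$\Omega=|S-\lambda I|+\eta I,\qquad \Delta(\lambda,\eta)=\|\Omega^{-1/2}E\,\Omega^{-1/2}\|.$$

**Lemma 7.** *Let $1\le j\le n$, $\lambda\in[2^{-a-1}\lambda_j,\lambda_j]$ and $\theta\in[1/(8j),1]$. Suppose $\beta:=j\ell/(n\theta)\le1$. Then $\Delta(\lambda,\theta\lambda_j)^2\lesssim\beta$ with probability at least $1-n^{-5}$.*

*Proof.* The vectors $\Omega^{-1/2}x_t$ have covariance $\Sigma=S\Omega^{-1}$. Since $\lambda_i\le|\lambda_i-\lambda|+\lambda_j$, we have $\|\Sigma\|\le1/\theta$.

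Put $j'=\lambda^{-1/a}\in[j,4j]$. The diagonal entries of $\Sigma$ are at most $2$ for $i\le j'/2$, and at most $2\lambda_i/\lambda$ for $i\ge2j'$. These two ranges contribute $O(j)$ to the trace. Between them, $\Sigma_{ii}\lesssim(|i-j'|/j+\theta)^{-1}$. Hence
$$\operatorname{tr}\Sigma\lesssim\theta^{-1}+j\ln(e/\theta)\lesssim j\ell.$$
Apply (3) with $u=5\ell$. Because $1/\theta\le8j$, each term is $O(\sqrt\beta+\beta)$. ∎

**Lemma 8.** *Suppose $\Delta=\Delta(\lambda,\eta)\le1/2$.*

*(a) The number of eigenvalues of $\hat S$ in $[\lambda-\eta,\lambda+\eta]$ is at most $\#\{i:|\lambda_i-\lambda|\le3\eta\}$.*

*(b) Let $P$ be the spectral projection of $S$ onto $\{x:|x-\lambda|\le\eta/2\}$, and $Q$ that of $\hat S$ onto $\{x:|x-\lambda|\ge\eta\}$. Then $\|QP\|\le18\Delta$.*

*Proof.* (a) We have $S-\Omega/2\preceq\hat S\preceq S+\Omega/2$. Both functions $x\mapsto x\pm(|x-\lambda|+\eta)/2$ are increasing. Weyl's monotonicity principle therefore gives
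$$|\hat\lambda_i-\lambda_i|\le(|\lambda_i-\lambda|+\eta)/2$$
for the ordered eigenvalues $\hat\lambda_i$ of $\hat S$. Thus $|\hat\lambda_i-\lambda|\le\eta$ implies $|\lambda_i-\lambda|\le3\eta$.

(b) Write $A=S-\lambda I$, $\hat A=\hat S-\lambda I$ and $G=(\hat A-\mathrm i\eta I)^{-1}$. The diagonal matrix $\Omega^{-1/2}(A-\mathrm i\eta I)\Omega^{-1/2}$ has entries of modulus at least $2^{-1/2}$. Therefore
$$\|\Omega^{1/2}G\,\Omega^{1/2}\|\le(2^{-1/2}-\tfrac12)^{-1}\le5,\qquad \|G\,\Omega^{1/2}\|\le5\eta^{-1/2}.$$
Let $R=Q\hat A^{+}$, where $\hat A^+$ is the pseudoinverse. Then $\|R\|\le1/\eta$, $\|R(\hat A-\mathrm i\eta I)\|\le\sqrt2$, and
$$QP=R\hat AP=REP+R(QP)(AP).$$
The last term has norm at most $\|QP\|/2$. It follows that
$$\|QP\|\le2\|REP\|\le2\sqrt2\,\|G\,\Omega^{1/2}\|\,\Delta\,\|\Omega^{1/2}P\|\le10\sqrt3\,\Delta.\qquad∎$$

### A.3 Proof of Theorem 2

Let $T\in\mathcal T_k$ with $\Psi(T)=1$. We first prove that $\mathcal R_T(\hat w_B)\lesssim\rho$. The minimizing $\tau$ in $\Psi$ is at most $1$, so
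$$\sum_{i:\,t_i>1}t_i\nu_i\le1.\tag{4}$$
In particular, $\|T\|\le n$. For $i\in K$, (4) gives $n/i^a\ge t_i>\rho>1$, so $B\subset[7/(8n),\infty)$.

We also have $K\subset[1,J]$. If $k\le k_{\rm eq}$, this follows from the definition of $\mathcal T_k$. Otherwise, every $i\in K$ satisfies $n/i^a>\rho\ge k_{\rm eq}/\sqrt n=n/k_{\rm eq}^a$.

Let $Y=\mathbf 1_{B^c}(\hat S)$. Since $\hat w_B-w^*=-Yw^*+\phi(\hat S)X^\top\epsilon/n$ and $x\phi(x)^2=\phi(x)$,
$$\mathbb E\big[\|\hat w_B-w^*\|_T^2\mid X\big]\le\|T^{1/2}Y\|^2+\frac1n\operatorname{tr}\big(T\phi(\hat S)\big).\tag{5}$$
The right side is always at most $3n^2$, because $\hat S$ has rank at most $n$.

**Step 1: dyadic intervals.** Call $i\in K$ *wide* if $\theta_i=1/8$, and *narrow* otherwise. For each power of two $j\le J$, let $K_j$ be the set of narrow indices in $[j,2j)$. Consider only those $j$ with $K_j\ne\emptyset$.

At level $q\ge0$, partition $(0,\lambda_j]$ into $2^q$ equal intervals, open on the left. For $i\in K_j$, let $I_q(i)$ be the interval containing $\lambda_i$. Write $3I$ for the union of an interval $I$ and its two adjacent translates. Put
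$$\tau_q=2^{a+2-q}j/\rho.$$
The band $B_i$ has radius $\rho t_ii^{-a-1}\ge2^{-a-1}\rho t_i\lambda_j/j$. Every point of $3I_q(i)$ is within $2^{1-q}\lambda_j$ of $\lambda_i$. Thus
$$t_i\ge\tau_q\quad\Longrightarrow\quad3I_q(i)\subset B.\tag{6}$$

Let $L$ be the first level with $\tau_L\le\rho$. Narrow indices satisfy $\rho<t_i<\tau_0$, so $L\ge1$ and
$$2^{-L}>2^{-a-3}\rho^2/j\ge1/(8j).\tag{7}$$
In particular, $L\lesssim\ell$.

**Step 2: the good event.** Apply Lemma 7 to the following triples $(j,\lambda,\theta)$:

- $(i,\lambda_i,\theta_i)$ for $i\in K$;
- $(j,\text{ midpoint of }I_q(i),\,2^{-q})$ for $i\in K_j$ and $0\le q\le L$.

Each midpoint lies in $[\lambda_i/2,\lambda_j]$, as the lemma requires. For wide indices, $\beta\le8J\ell/n\le8n^{-1/4}\ell$. In all other cases $\theta\gtrsim\rho^2/j$, so $\beta\lesssim J^2\ell/(n\rho^2)\le\ell^{-2}$. The conclusion of Lemma 7 therefore gives $\Delta\le1/2$ for large $n$.

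Also apply (3) with $u=5\ell$ to $\Sigma=S(S+I/n)^{-1}$, whose norm is at most $1$ and whose trace is $O(n^{1/a})$. With probability at least $1-n^{-5}$,
$$\hat S+I/n\succeq\tfrac12(S+I/n).\tag{8}$$

There are at most $n^2$ events in total. Their intersection $\mathcal G$ has probability at least $1-n^{-3}$, so its complement contributes $O(1/n)$ to the risk.

**Step 3: variance.** On $\mathcal G$, Lemma 8(a) bounds the number of empirical eigenvalues in $B_i$ by
$$\#\{i':|\lambda_{i'}/\lambda_i-1|\le3\theta_i\}\lesssim1+i\theta_i\lesssim\rho t_i.$$
By (4),
$$\frac1n\operatorname{tr}\phi(\hat S)\lesssim\rho\sum_{i\in K}t_i\nu_i\le\rho.$$
Moreover, $\phi(x)\le3/(x+1/n)$ for $x\ge0$, so (8) gives $\phi(\hat S)\preceq6S^{-1}$. Since $T\preceq I+\operatorname{diag}\{t_i\mathbf 1\{t_i>1\}\}$, the variance term in (5) is at most $O(\rho)+6$.

**Step 4: bias from wide bands.** Let $T_j=\operatorname{diag}\{t_i\mathbf 1\{i\in K_j\}\}$. Splitting the rows of $T^{1/2}Y$ gives
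$$\|T^{1/2}Y\|^2\le\rho+\sum_{i\text{ wide}}t_i\|Ye_i\|^2+\sum_j\|T_j^{1/2}Y\|^2.\tag{9}$$
For wide $i$,
$$\|Ye_i\|\le\frac8{\lambda_i}\|(\hat S-\lambda_iI)e_i\|=\frac8{\lambda_i}\|Ee_i\|,\qquad \mathbb E\|Ee_i\|^2=\frac{\lambda_i(\operatorname{tr}S+\lambda_i)}n.$$
Hence $\mathbb E\|Ye_i\|^2\lesssim\nu_i$. By (4), the first sum in (9) has expectation $O(1)$.

**Step 5: bias from narrow bands.** Work on $\mathcal G$ and fix $j$. For the interval $I$ at level zero, put $A_I=\mathbb R\setminus3I$. For an interval $I$ with parent $I'$, put $A_I=3I'\setminus3I$.

For $i\in K_j$, the sets $A_{I_q(i)}$, $0\le q\le L$, partition the complement of $3I_L(i)$. By (6), that complement contains $B^c$. Row by row, we obtain
$$T_j^{1/2}Y=\sum_{q=0}^LZ_q,\qquad Z_q=\sum_IT_j^{1/2}\,\mathbf 1_I(S)\,\mathbf 1_{A_I}(\hat S)\,Y,$$
where $I$ ranges over the distinct intervals $I_q(i)$ with $i\in K_j$.

Three facts control $Z_q$.

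1. Its $i$-th row can be nonzero only if $t_i\le2\tau_q$. For $q\ge1$, this is (6) at level $q-1$. For $q=0$, it follows from $t_i<\tau_0$.
2. By Lemmas 7 and 8(b), $\|\mathbf 1_I(S)\mathbf 1_{A_I}(\hat S)\|^2\lesssim2^qj\ell/n$.
3. Each real number belongs to at most six of the sets $A_I$ at level $q$.

Different intervals use disjoint rows. For every vector $w$, it follows that
$$\|Z_qw\|^2\lesssim\tau_q\,\frac{2^qj\ell}n\sum_I\|\mathbf 1_{A_I}(\hat S)Yw\|^2\lesssim\frac{j^2\ell}{n\rho}\|w\|^2.$$
Summing the norms over the $O(\ell)$ levels gives $\|T_j^{1/2}Y\|^2\lesssim j^2\ell^3/(n\rho)$. The sum over powers of two $j\le J$ is $O(J^2\ell^3/(n\rho))=O(\rho)$.

Steps 2–5 prove $\mathcal R_T(\hat w_B)\lesssim\rho$.

**Step 6: realization by gradient descent.** Put $b=X^\top y/n$. The $s$-th iterate of full-batch gradient descent, with unit step size and initial point zero, is $p_s(\hat S)b$, where $p_s(x)=\sum_{r<s}(1-x)^r$. These polynomials form a basis. Thus, for every polynomial $p$, the estimator $p(\hat S)b$ is a deterministic combination of iterates and belongs to $\mathsf{Grad}$.

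Uniformly over $\|w^*\|\le1$,
$$\mathbb E\|(\phi-p)(\hat S)b\|^2\le\int(\phi-p)^2\,d\zeta,\qquad \zeta=\mathbb E\sum_i\big(\hat\lambda_i^2+\hat\lambda_i/n\big)\delta_{\hat\lambda_i}.$$
The measure $\zeta$ has a finite exponential moment, because $\operatorname{tr}\hat S$ is a Gaussian quadratic form. Polynomials are therefore dense in $L^2(\zeta)$. Choose $p$ so that the integral is at most $1/n$. Since $\|T\|\le n$, we get $\mathcal R_T(p(\hat S)b)\lesssim\rho$. Lemma 1(b) completes the proof. ∎

## B Proofs of the Optimality Analysis in Section 5

### B.1 Reduction to a Hidden Rotation

Fix a unit vector $w_0$ and draw the sample with $w^*=w_0$. Let $U$ be an independent random orthogonal matrix, and put $\tilde X=XU^\top$ and $z=Uw_0$. Then $y=\tilde Xz+\epsilon$.

**Lemma 9.** *Let $\Pi$ be a fixed orthogonal projection that commutes with $U$ and satisfies $\Pi w_0=w_0$. Let $T\succeq\Pi+\mu w_0w_0^\top$ with $\mu>0$. Suppose an orthogonal projection $\Pi_1$, determined by $\tilde X$, and a constant $s>0$ satisfy*
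$$\mathbb E\big[e^{\langle h,\Pi_1z\rangle}\mid\tilde X\big]\le e^{s\|h\|^2/2}\qquad\text{for all }h.$$
*Put $\omega=sn\|w_0\|_S^2+\mathbb E\|(I-\Pi_1)z\|^2$. Then every $\hat w\in\mathsf{Eq}$ satisfies*
$$\mathcal R_T(\hat w)\ge\tfrac12\min\{\mu,\ \omega^{-1}-1\}.$$

*Proof.* Assume that $\omega<1$ and that the risk is finite, since otherwise there is nothing to prove. Let $\bar z=\mathbb E[z\mid\tilde X,y]$. Let $\mathrm{KL}$ be the relative entropy of the law of $U$ given $(\tilde X,y)$ with respect to its law given $\tilde X$.

The Donsker–Varadhan inequality gives $\langle h,\Pi_1\bar z\rangle\le\mathrm{KL}+s\|h\|^2/2$ for every $h$. Hence $\|\Pi_1\bar z\|^2\le2s\,\mathrm{KL}$. Comparing the conditional law of $y$ with $N(0,I_n)$ bounds the conditional mutual information:
$$\mathbb E\,\mathrm{KL}=I(U;y\mid\tilde X)\le\tfrac12\mathbb E\|\tilde Xz\|^2=\tfrac n2\|w_0\|_S^2.$$
Jensen's inequality for the remaining component now gives $\mathbb E\|\bar z\|^2\le\omega$.

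Set $\tilde w=\Pi\hat w(\tilde X,y)$, which equals $U\Pi\hat w(X,y)$ by equivariance. Let $\alpha=\mathbb E\langle\tilde w,z\rangle=\mathbb E\langle\tilde w,\bar z\rangle$. By Cauchy–Schwarz, $\mathbb E\|\tilde w\|^2\ge\alpha^2/\omega$. Therefore
$$\mathcal R_T(\hat w)\ge\mathbb E\|\tilde w-z\|^2+\mu\,\mathbb E(\langle\tilde w,z\rangle-1)^2\ge(\omega^{-1}-1)\alpha^2+(1+\mu)(1-\alpha)^2.$$
Finally, $\alpha^2+(1-\alpha)^2\ge1/2$. ∎

### B.2 The Posterior Law of an Eigenvector

We use two standard facts (Anderson et al., 2010, Section 4.4 and Appendix F).

First, $SO(m)$ with the Frobenius metric has Ricci curvature $(m-2)/4$.

Second, suppose a probability measure on a compact connected manifold has density proportional to $e^{-V}$, with $V$ smooth and $\operatorname{Ric}+\operatorname{Hess}V\ge\kappa>0$. By the Bakry–Émery criterion and Herbst's argument, every Lipschitz function $f$ satisfies
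$$\mathbb Ee^{f-\mathbb Ef}\le e^{\operatorname{Lip}(f)^2/(2\kappa)}.$$

**Lemma 10.** *Let $m\ge8$. Let $D$ be diagonal and $H$ symmetric, with $n\|D\|\|H\|\le m/16$. If $O\in SO(m)$ has density proportional to $\exp(-\frac n2\operatorname{tr}(ODO^\top H))$ with respect to Haar measure, then*
$$\mathbb Ee^{\langle h,Oe_1\rangle}\le e^{8\|h\|^2/m}\qquad\text{for all }h.$$

*Proof.* Let $V(O)=\frac n2\operatorname{tr}(ODO^\top H)$. Along the geodesic $Oe^{tA}$, with $A$ skew-symmetric, the second derivative of $V$ at $t=0$ is
$$\tfrac n2\operatorname{tr}\big((A^2D-2ADA+DA^2)\,O^\top HO\big).$$
Its absolute value is at most $2n\|D\|\|H\|\|A\|_F^2\le\frac m8\|A\|_F^2$. Since $(m-2)/4-m/8\ge m/16$, we may take $\kappa=m/16$.

The function $O\mapsto\langle h,Oe_1\rangle$ is $\|h\|$-Lipschitz. Its mean is zero, because right multiplication by $\operatorname{diag}\{-1,-1,1,\dots,1\}$ preserves the density. ∎

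### B.3 Proof of Theorem 3

Let $c_0\le1/4$ be a small constant, fixed below. Put
$$j=\lfloor\min\{k,k_{\rm eq}\}/2\rfloor,\qquad m=\lfloor c_0j^2/n\rfloor.$$
If $m<34^2$, the claimed bound is a constant, and it holds because every price is at least $1$. Assume $m\ge34^2$. In particular, $j\ge\sqrt n$.

**Step 1: the target.** Let $\mu=\sqrt m$ and $r=\lceil n\lambda_j/\mu\rceil$. Since $j\le k_{\rm eq}$, we have $n\lambda_j\ge j/\sqrt n\ge\mu$. Thus
$$n\lambda_j\le r\mu\le2n\lambda_j,\qquad rm\le2n\lambda_j\sqrt m\le2\sqrt{c_0}\,j\,\frac{\sqrt n}{j^a}\le j.$$
We can therefore place $r$ disjoint blocks of $m$ consecutive indices in $(j,2j]$. Let $i_b$ be the first index of block $b$, and let $\Pi$ project onto the coordinates in $(j,2j]$. Define
$$T=\Pi+\mu\sum_{b=1}^re_{i_b}e_{i_b}^\top,\qquad w_0=r^{-1/2}\sum_{b=1}^re_{i_b}.$$
Then $T\in\mathcal T_k$ and $T\succeq\Pi+\mu w_0w_0^\top$. Taking $\tau=1$ in $\Psi$ gives
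$$\Psi(T)\le1+2r\mu\nu_{2j}\le1+2^{a+2}.$$
Hence $\mathcal R_T^*\lesssim1$.

**Step 2: the posterior.** Let $U$ act on the blocks by independent Haar matrices $O_1,\dots,O_r\in SO(m)$, and as the identity elsewhere. Let $\Lambda_b$ be the $b$-th block of $S$, and $\tilde S_b$ the corresponding diagonal block of $\tilde X^\top\tilde X/n$. Write
$$\Lambda_b^{-1}=\lambda_{i_b}^{-1}(I+D_b),\qquad \tilde S_b=\lambda_{i_b}(I+H_b).$$
The Gaussian likelihood factors over blocks. Given $\tilde X$, the $O_b$ are therefore independent, with densities proportional to
$$\exp\Big(-\frac n2\operatorname{tr}(O\Lambda_b^{-1}O^\top\tilde S_b)\Big)\ \propto\ \exp\Big(-\frac n2\operatorname{tr}(OD_bO^\top H_b)\Big).$$

Since $m\le j$, we have $\|D_b\|\le(1+m/j)^a-1\le2^am/j$. Also $\|\Lambda_b/\lambda_{i_b}-I\|\le\|D_b\|$. Apply (3) conditionally on $U$, with $u=m\le n$. With probability at least $1-e^{-m}$,
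$$\|H_b\|\le\|D_b\|+C\sqrt{m/n},$$
where $C$ is absolute. Call block $b$ *good* if this inequality holds. Goodness is determined by $\tilde X$. For a good block,
$$n\|D_b\|\|H_b\|\lesssim m\Big(\frac{nm}{j^2}+\sqrt{\frac{nm}{j^2}}\Big)\lesssim m\sqrt{c_0}.$$
Fix $c_0=c_0(a)$ small enough that the left side is at most $m/16$.

**Step 3: conclusion.** Let $\Pi_1$ project onto the good blocks. The $b$-th block of $z=Uw_0$ is $r^{-1/2}O_be_1$. By Lemma 10 and conditional independence, Lemma 9 applies with $s=16/(rm)$. Furthermore,
$$\omega\le\frac{16n\lambda_j}{rm}+e^{-m}\le\frac{16\mu}m+e^{-m}\le\frac{17}{\sqrt m}.$$
Every equivariant estimator thus satisfies
$$\mathcal R_T(\hat w)\ge\frac{\sqrt m}{68}\gtrsim\frac{\min\{k,k_{\rm eq}\}}{\sqrt n}.$$
Together with $\mathcal R_T^*\lesssim1$, this proves the theorem. ∎

## C Proofs of the Separations in Section 5.1

### C.1 ASGD Is a Forward Method

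Started from zero, ASGD performs the updates
$$u_t=\alpha w_{t-1}+(1-\alpha)v_{t-1},\qquad w_t=u_t-\delta_tg_t,\qquad v_t=\beta u_t+(1-\beta)v_{t-1}-\gamma_tg_t.$$
Suppose $\alpha,\beta\in[0,1]$ and $0\le\delta_t\le\gamma_t\le n$. This includes the parameter choice of Anonymous (n.d.).

Every iterate is a nonnegative combination of the vectors $-g_s$. Write $[\,\cdot\,]$ for the sum of its coefficients. By induction,
$$[w_{t-1}]\le[u_t]\le[w_t]\le[v_t]\le\sum_{s\le t}\gamma_s.$$
Hence $[u_t]\le[w_n]\le n^2$, as Definition 2 requires.

### C.2 Proof of Theorem 5

**Lower bound.** Each sample is used once, so $\mathbb Eu_t=p_t(S)w^*$ and $\mathbb E\hat w=f(S)w^*$, where
$$p_t(\lambda)=\lambda\sum_{s<t}c_{ts}(1-p_s(\lambda)),\qquad f(\lambda)=\lambda\sum_tc_t(1-p_t(\lambda)).$$
If $\lambda\Gamma\le1/2$, induction gives $0\le p_t(\lambda)\le1/2$. Consequently,
$$\lambda\Gamma/2\le f(\lambda)\le\lambda\Gamma.\tag{10}$$

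The output is linear in the labels, say $\hat w=M(X)y$. Thus $f(S)=\mathbb E[M(X)X]$. Cauchy–Schwarz gives $f(\lambda_i)^2\le n\lambda_i\,\mathbb E\|M(X)^\top e_i\|^2$. When $w^*=0$, this reads
$$\mathbb E\hat w_i^2\ge f(\lambda_i)^2\nu_i.\tag{11}$$

Let $j=\lfloor\min\{k,k_{\rm fwd}\}\rfloor$, so that $n\lambda_j\ge\max\{1,j^{a+1}/n\}$. Choose
$$t_i=0\ \ (i<j),\qquad t_j=n\lambda_j,\qquad t_i=\lambda_i/\lambda_j\ \ (i>j).$$
Then $1\le\Psi(T)\le2$ and $T\in\mathcal T_k$.

If $\lambda_j\Gamma\le1/2$, then (10) shows that the squared bias at $w^*=e_j$ is at least $t_j/4\ge j^{a+1}/(4n)$.

Otherwise, let $h=\lceil(2\Gamma)^{1/a}\rceil>j$. We have $2h\le4(2\Gamma)^{1/a}\le8n^2\le d$. For $h\le i\le2h$, it follows that $4^{-a}/2\le\lambda_i\Gamma\le1/2$. By (10) and (11), the risk at $w^*=0$ is at least a constant times
$$\sum_{i=h}^{2h}t_i\nu_i\ge h\nu_j\ge j^{a+1}/n.$$
Since every price is at least $1$, the lower bound follows.

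**Upper bound.** Let $h=\lceil\max\{n^{1/(a+1)},\min\{k,k_{\rm fwd}\}\}\rceil$. Run SGD with the step decay schedule of Anonymous (n.d.), choosing the initial step size, of order $h^a\ell^2/n$, so that its effective dimension is $h$. This step size is admissible for large $n$. Theorem 6 of that paper gives, for every $T\succeq0$,
$$\mathcal R_T(\hat w)\lesssim\ell^4\operatorname{tr}(TF)+\|T_{>h}\|,\qquad F=\operatorname{diag}\big\{\nu_i\min\{1,\lambda_i^2/\lambda_h^2\}\big\},$$
where $T_{>h}$ is the principal submatrix on the indices above $h$.

We have $F\preceq(nS)^{-1}$ and $\operatorname{tr}F\lesssim h^{a+1}/n\asymp\rho_k$. Lemma 1(a), applied to a rescaling of $F$, gives $\operatorname{tr}(TF)\lesssim\rho_k\mathcal R_T^*$.

If $k\le k_{\rm fwd}$ and $T\in\mathcal T_k$, then $\|T_{>h}\|\le\Psi(T)\lesssim\mathcal R_T^*$.

If $k>k_{\rm fwd}$, let $u$ be a unit leading eigenvector of $T_{>h}$, extended by zeros. Lemma 1(a), applied to $\nu_huu^\top$, gives
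$$\|T_{>h}\|\lesssim\mathcal R_T^*/\nu_h\le n^{1/(2a+1)}\mathcal R_T^*\le\rho_k\mathcal R_T^*.\qquad∎$$

### C.3 Proof of Proposition 6

The upper bound in Appendix C.2 for $k>k_{\rm fwd}$ used neither commutativity nor $d\ge8n^2$. It therefore gives the upper bound here.

For the lower bound, let $j=\lfloor k_{\rm fwd}\rfloor$, and let $\Pi$ project onto the coordinates in $(j,2j]$. Put
$$w_0=j^{-1/2}\sum_{i=j+1}^{2j}e_i,\qquad \mu=n\lambda_j,\qquad T=\Pi+\mu w_0w_0^\top.$$
By (2), the estimator $w_0w_0^\top\bar w$ has risk at most $1+3(1+\mu)\nu_{2j}\lesssim1$.

Let $U$ be diagonal with independent uniform signs. It preserves $S$, so it is independent of $\tilde X$. Lemma 9 applies with $\Pi_1=I$ and $s=1/j$, and $\omega\le\mu/j$. Both $\mu$ and $j/\mu$ are of order $n^{1/(2a+1)}$. Hence every equivariant estimator has $\mathcal R_T(\hat w)\gtrsim n^{1/(2a+1)}$. ∎
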